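# SHARP RATES FOR MONTE CARLO QUASI-INTERPOLATION ON THINNED SCATTERED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo quasi-interpolation assigns equal weights to $N$ independent, uniformly distributed sites. Even for exact data, it converges only at the rate of noisy regression. We determine how much it gains if up to $m\le N/2$ sites are discarded before any function value is read. The error is the worst case over the unit ball of $W^l_\infty(\mathbb R^d)$, in the uniform norm on an interior subdomain, and all estimates hold with high probability. We find its exact order, for every such $m$, for band-limited kernels and for explicit families of Gaussian and Matérn kernels satisfying the moment condition. For band-limited kernels the order is $\min\{(\log N/N)^{l/(2l+d)},(N\log N/m^2)^{l/d}\}$, and no fixed bounded kernel satisfying the moment condition does better. Thus, once an arbitrarily small fixed fraction of the sites is discarded, the unchanged formula with a band-limited kernel attains $(\log N/N)^{l/d}$, which is optimal among all methods using the sample. For $m\le N^{1-\varepsilon}$, a subset attaining the sharp rates can be computed in almost linear time.

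**Key words.** quasi-interpolation, Monte Carlo approximation, moment condition, scattered data, thinning, optimal recovery

**AMS subject classifications.** 41A25, 41A63, 65C05, 65D15

## 1. Introduction.

When data arrive in bulk at sites that nobody chose, an approximant that can be written down at once is very attractive. Gao, Sun, Wu, and Zhou [5] proposed one: the plain average of the data against translates of a single kernel. They proved the pointwise root mean square rate $N^{-l/(2l+d)}$. This is optimal for noisy data, but exact data allow the exponent $l/d$. We ask whether their formula can reach that exponent with its equal weights intact, if our only freedom is to ignore some of the sites, and how many sites must be ignored.

Let $d,l$ be positive integers. Let $\Omega\subset\mathbb R^d$ be a bounded open set, scaled to have measure one, and let $V$ be a nonempty open set with $\overline V\subset\Omega$. Let $X_1,\dots,X_N$ be independent and uniformly distributed in $\Omega$. For $S\subset\{1,\dots,N\}$ and $\Psi_h=h^{-d}\Psi(\cdot/h)$, set

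$$Q_{S,h}f(x)=\frac1{|S|}\sum_{j\in S}f(X_j)\Psi_h(x-X_j).\tag{1.1}$$

The scheme of [5] is the case $|S|=N$. For $0\le m\le N/2$, define

$$\operatorname{err}(S,h)=\sup_{\|f\|_{W^l_\infty(\mathbb R^d)}\le1}\|Q_{S,h}f-f\|_{L^\infty(V)},\qquad \mathcal E_m=\inf_{|S|\ge N-m,\ h>0}\operatorname{err}(S,h).$$

The subset may depend on the sites, but it has to serve all $f$. Put

$$\theta_*=\Big(\frac{\log N}N\Big)^{\frac l{2l+d}},\quad \theta=\max\Big\{\frac mN,\theta_*\Big\},\quad a=\Big(\frac{\log N}{N\theta^2}\Big)^{1/d},\quad R=\frac\theta{a^l}.\tag{1.2}$$

Note that $a^l\le\theta_*\le\theta$, so $R\ge1$. For the three kernel types of Definition 2.1, let

$$\rho_\Psi=\begin{cases}a^l&\text{(band-limited)},\\ a^l(1+\log R)^{l/2}&\text{(Gaussian)},\\ a^lR^{l/(l+\tau)}&\text{(Matérn of order }\tau>d).\end{cases}\tag{1.3}$$

For large $N$, each of the following holds with probability at least $1-CN^{-2}$, with constants independent of $N$ and $m$.

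(i) For each of the three types, $c\rho_\Psi\le\mathcal E_m\le C\rho_\Psi$ (Theorems 3.1 and 3.2).

(ii) For every fixed bounded continuous kernel satisfying the moment condition of order $l$, we have $\mathcal E_m\ge ca^l$ (Theorem 3.2).

(iii) For fixed $\varepsilon,\eta>0$ and $m\le N^{1-\varepsilon}$, a subset attaining the upper bound in (i) can be computed in $O(N^{1+\eta})$ real arithmetic operations (Theorem 4.1).

In particular, discarding at most $N\theta_*$ sites does not improve the order, while larger budgets improve it quickly. For $d=l=2$ and a band-limited kernel, discarding $N^{0.9}$ sites turns $N^{-1/3}$ into $N^{-0.8}$, up to logarithms. If a fixed fraction is discarded, the three types give, respectively,

$$\Big(\frac{\log N}N\Big)^{l/d},\qquad\Big(\frac{(\log N)^{1+d/2}}N\Big)^{l/d},\qquad\Big(\frac{\log N}N\Big)^{\frac ld\cdot\frac\tau{l+\tau}}.$$

No method using all $N$ values improves on the first of these, because the sample leaves holes of radius comparable to $(\log N/N)^{1/d}$; see [9, Corollary 2].

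The explanation of (1.3) is that thinning acts as a high-pass filter on the sampling fluctuation. It can erase the fluctuation at wavelengths well above $a$, and it cannot do so at wavelengths well below $a$. For large $l$, the erasure must be accurate to far less than the contribution of one site, at about $a^{-d}$ frequencies simultaneously. We achieve this by showing that a suitable potential contracts on average with each choice between two nearby sites. The lower bound comes from regions where the sample is already too sparse, since deletion cannot repair them.

The scheme of [5] has been extended to a rational form in [4] and to spheres in [15]. Optimal rates for exact data at random sites are known for methods that change the weights, such as moving least squares [9] and, in $L^2$, multilevel residual correction [8]. Thinning or slightly modifying a sample has been studied for integration and discrepancy [1, 2, 3, 12]. The guarantees there are no smaller than the order of one equal weight, which does not suffice for (i) when $l$ is large. The influence of the kernel in (1.3) resembles the saturation error on grids studied by Maz'ya and Schmidt [11].

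Several of our tools have precedents. Averaging over a random target follows Lueker's treatment of the scalar subset sum problem [10], and the hyperbolic cosine potential goes back to Spencer [13]. Exponentially accurate binary approximation at low frequencies is known on a regular univariate grid from Güntürk [6]. Lemma 4.1 adapts the differencing method of Karmarkar and Karp [7] and its vector version by Turner, Meka, and Rigollet [16].

Section 2 collects notation and standard estimates. Section 3 proves the upper and lower bounds and then treats noise. Section 4 gives the algorithm, and section 5 discusses what remains open.

## 2. Preliminaries.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,l,\Omega,V,\Psi$ and on fixed auxiliary parameters, but not on $N,m,h$. We take $N$ large throughout, uniformly in $m$. We write $G_h=h^{-d}G(\cdot/h)$ and $\hat G(\xi)=\int G(x)e^{-2\pi\mathrm i\xi\cdot x}dx$. The norm

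$$\|G\|_*=\int(1+|x|)^l|G(x)|\,dx$$

is submultiplicative under convolution. Fix a real even Schwartz function $\chi$ whose transform equals one on $[-\frac18,\frac18]^d$ and is supported in $[-\frac14,\frac14]^d$.

### 2.1. Moment condition and kernels.

**Definition 2.1.** *A bounded continuous function $\Psi$ satisfies the moment condition of order $l$ if $\|\Psi\|_*<\infty$ and $\int x^\alpha\Psi(x)dx=\delta_{\alpha,0}$ for $|\alpha|<l$. Such a kernel is of band-limited type if $\hat\Psi\in C_c^\infty(\mathbb R^d)$. It is of Gaussian type, or of Matérn type of order $\tau>d$, if*

$$\hat\Psi=1-(1-g)^k,\qquad g(\xi)=e^{-|\xi|^2}\quad\text{or}\quad g(\xi)=(1+|\xi|^2)^{-\tau/2},$$

*respectively, for an integer $k\ge l/2$.*

The last two formulas always define kernels satisfying the moment condition. Kernels of all three types decay faster than any power, since every derivative of $\hat\Psi$ is integrable.

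Let $\beta(u)$ be the infimum of $\|B\|_*$ over all $B$ such that $\hat B\hat\Psi=1$ on $[-u,u]^d$. It is nondecreasing in $u$ and may be infinite.

**Lemma 2.1.** (a) *Let $\Psi$ be of one of the three types, and let $\Gamma(x)=x^\alpha\Psi(x)$ with $|\alpha|<l$. Then*

$$\sum_{j\ge0}2^{jd}\|\Gamma-\Gamma*\chi_{2^{-j}/u}\|_1\le C\Delta(u),\qquad u\ge1,$$

*where $\Delta(u)$ is $\mathbf 1_{\{u\le C\}}$, $e^{-cu^2}$, or $u^{-\tau}$, respectively.*

(b) *For every kernel satisfying the moment condition, $\beta(u_0)<\infty$ for some $u_0>0$. For all $u>0$, we have $\beta(u)\le Ce^{Cu^2}$ for the Gaussian type and $\beta(u)\le C(1+u)^\tau$ for the Matérn type.*

*Proof.* Suppose that $\hat G$ is supported in $|\xi|\le Cs$, where $s\ge1$, and that $|D^\gamma\hat G|\le As^{-|\gamma|}$ for $|\gamma|\le l+d+1$. Integration by parts gives $|G(x)|\le CAs^d(1+s|x|)^{-l-d-1}$, and hence

$$\|G\|_*\le CA.\tag{2.1}$$

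For (a), take $G=\Gamma*(\chi_{1/(2s)}-\chi_{1/s})$, whose transform is supported in $s/8\le|\xi|_\infty\le s/2$. In the three cases, $D^\gamma\hat\Psi$ is compactly supported, $O(e^{-|\xi|^2/2})$, or $O((1+|\xi|)^{-\tau-|\gamma|})$. Thus $\|G\|_1\le C\Delta(s)$. By telescoping, the sum in (a) is at most $C\sum_j2^{jd}\Delta(2^ju)\le C\Delta(u)$.

For (b), dominated convergence gives a $t>0$ for which $D=\chi-\chi*\Psi_t$ satisfies $\|D\|_*\le1/2$. The transform of $\chi*\sum_{j\ge0}D^{*j}$ equals $1/\hat\Psi(t\xi)$ on $[-\frac18,\frac18]^d$. Rescaling shows that $\beta(t/8)<\infty$.

For the Gaussian and Matérn types, $1/\hat\Psi$ is the product of $1/g$ and a smooth function of $g\in[0,1]$. Its derivatives of order $\gamma$ are therefore $O(e^{2|\xi|^2})$ and $O((1+|\xi|)^{\tau-|\gamma|})$, respectively. For $u\ge1$, take $\hat B(\xi)=\hat\chi(\xi/(8u))/\hat\Psi(\xi)$, split it dyadically, and apply (2.1). ∎

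### 2.2. Monte Carlo fluctuations.

Write $\mu_S=|S|^{-1}\sum_{j\in S}\delta_{X_j}$ and $\nu_S=\mu_S-\mathbf 1_\Omega\,dx$. We drop the subscript for the full sample.

**Lemma 2.2.** *Let $b\in[a,Ca]$ be deterministic, and put $b_j=2^{-j}b$. With probability at least $1-CN^{-2}$,*

$$\mu(Q)\le C\Big(s^d+\frac{\log N}N\Big)\quad\text{for every cube }Q\text{ of every side }s>0,\tag{2.2}$$

$$\|\chi_{b_j}*\nu\|_{L^\infty(\mathbb R^d)}\le C\theta2^{jd}\quad\text{for all }j\ge0.\tag{2.3}$$

*Proof.* Chernoff's inequality on a grid of side $(\log N/N)^{1/d}$ gives (2.2). Summing over cubes, we deduce

$$|G|_s*\mu\le C\Big(1+\frac{\log N}{Ns^d}\Big)\quad\text{whenever }|G(x)|\le C(1+|x|)^{-d-1}.\tag{2.4}$$

Since $\log N/(Nb_j^d)\le\theta^22^{jd}$, this proves (2.3) when $Nb_j^d\le\log N$.

For each of the other $O(\log N)$ indices, Bernstein's inequality gives the bound $C(\log N/(Nb_j^d))^{1/2}$ on an $N^{-3}$-net of the unit neighborhood of $\Omega$. The Lipschitz constant is $O(N^2)$, so the bound extends to that neighborhood. Outside it, the function is $O(b^l)=O(\theta)$. ∎

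### 2.3. Sampling on the torus.

Let $L\ge5$ be an integer, $M=L^d$, and $\mathbb T=(\mathbb R/L\mathbb Z)^d$. Constants will not depend on $L$. We call the $M$ integer points *nodes*. The cell $Q_i$ and the block $Q_i^*$ are the cubes of sides $1$ and $3$ centered at the node $i$.

Let $\mathcal T$ be the space of real trigonometric polynomials with frequencies in

$$\Xi=\{\xi\in L^{-1}\mathbb Z^d:0<|\xi|_\infty\le\tfrac14\}.$$

We regard measures on $\mathbb T$ as elements of the dual space $\mathcal T^*$. In this sense $\sum_i\delta_i=0$.

Fix a real even Schwartz function whose transform equals one on $[-\frac14,\frac14]^d$, is supported in $(-\frac34,\frac34)^d$, and has integer translates summing to one. Let $K$ be its periodization. Then $K(i-k)=\delta_{i,k}$ for nodes $i,k$, and

$$p(x)=\sum_ip(i)K(x-i)=\int_{\mathbb T}p(y)K(x-y)\,dy,\qquad p\in\mathcal T+\mathbb R.\tag{2.5}$$

Moreover, $|K|+|\nabla K|\le C\omega$, where $\omega(x)=(1+\operatorname{dist}(x,0))^{-d-1}$.

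A *field* $v$ assigns a vector $v_i\in\mathbb R^d$ to each node. It *represents* the functional

$$Tv(q)=\sum_iv_i\cdot\nabla q(i),\qquad q\in\mathcal T.$$

By (2.5), the adjoint of $T$ is injective, so $T$ maps onto $\mathcal T^*$. Also by (2.5), the functional $\delta_{y+u}-\delta_y$ is represented by

$$w_k(y,u)=u\int_0^1K(y+tu-k)\,dt.$$

For $|u|\le3\sqrt d$, we have

$$|w_k(y,u)|\le C|u|\,\omega(y-k),\qquad|w_k(y,u)-uK(y-k)|\le C|u|^2\omega(y-k),\tag{2.6}$$

$$\sum_iw_k(i,u)=u.\tag{2.7}$$

Suppose that each cell $Q_i$ contains $n$ independent uniform points $Y$. Their counting measure is represented by $v^0=\sum_i\sum_{Y\in Q_i}w(i,Y-i)$. This field has mean zero by (2.7). By (2.6) and Hoeffding's lemma, each of its entries $\zeta$ satisfies

$$\mathbb Ee^{t\zeta}\le e^{Ct^2n},\qquad t\in\mathbb R.\tag{2.8}$$

## 3. Thinned Monte Carlo quasi-interpolation scheme.

We first show how to erase low frequencies on the torus. The following lemma measures the gain from taking the better of two random points.

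**Lemma 3.1.** *Let $G$ be continuous on $Q_i^*$. Suppose that*

$$G(x+u)\le G(x)+u\cdot p(x)+\Lambda(x)|u|^2,\qquad x\in Q_i,\ |u|\le1,$$

*where $p$ and $\Lambda>0$ are measurable and $|p|\le\Lambda$. If $X,X'$ are independent and uniform in $Q_i^*$, then*

$$\int_{Q_i}\frac{|p|^2}\Lambda\,dx\le C\,\mathbb E|G(X)-G(X')|.$$

*Proof.* Fix $z\in\mathbb R$ and $t>0$, and let $E_t=\{y\in Q_i^*:|G(y)-z|>t/16\}$. Suppose that $x\in Q_i\setminus E_t$ and $|p(x)|^2/\Lambda(x)>t$. Completing the square shows that

$$G\le G(x)-\frac{3|p|^2}{16\Lambda}<z-\frac t8$$

on the ball with center $x-p/(2\Lambda)$ and radius $|p|/(4\Lambda)$, where $p,\Lambda$ are evaluated at $x$. This ball lies in $E_t$ and fills a fraction $3^{-d}$ of a ball centered at $x$. The weak type inequality for the Hardy–Littlewood maximal function of $\mathbf 1_{E_t}$ therefore gives

$$|\{x\in Q_i:|p|^2/\Lambda>t\}|\le C|E_t|.$$

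Integrate in $t$, put $z=G(X')$, and take expectations. ∎

For $0<\kappa\le1/3$ and $r\in\mathcal T^*$, define the potential

$$\mathcal H(r)=\min_{Tv=r}\ \sum_\zeta(\cosh\kappa\zeta-1),$$

where $\zeta$ runs over the $dM$ entries of $v$. The minimizer is unique and depends continuously on $r$. By the Lagrange multiplier rule, there is a $q\in\mathcal T$ such that $\sinh(\kappa v_i)=\nabla q(i)$ entrywise. Set

$$W(x)=\sum_i|\nabla q(i)|\,\omega(x-i),\qquad\psi_r(x)=\frac{|\nabla q(x)|^2}{1+W(x)}.$$

**Lemma 3.2.** *With constants depending only on $d$, we have $|\nabla q|\le C_1(1+W)$,*

$$\mathcal H(r+\delta_{x+u}-\delta_x)\le\mathcal H(r)+\kappa u\cdot\nabla q(x)+C_1\kappa(1+W(x))|u|^2,\qquad|u|\le1,\tag{3.1}$$

*and*

$$\int_{\mathbb T}\psi_r\,dx\ge c\,\mathcal H(r).\tag{3.2}$$

*Proof.* The first bound follows from (2.5). For (3.1), use the competitor $v+w$ with $w=w(x,u)$. Taylor's formula and $\cosh\le1+|\sinh|$ bound the increase of the potential by

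$$\kappa\sum_iw_i\cdot\nabla q(i)+C\kappa^2\sum_i(1+|\nabla q(i)|)|w_i|^2.$$

Now apply (2.5) and (2.6).

For (3.2), let $\phi(t)=t^2/(1+t)$ and $\Sigma=\sum_i\phi(|\nabla q(i)|)$. Since $\sqrt{1+t^2}-1\le\phi(t)$ for $t\ge0$, we have $\mathcal H(r)\le d\Sigma$. The function $\phi$ is convex and increasing, and $\phi(At)\le A^2\phi(t)$ for $A\ge1$. Jensen's inequality, applied to the integral in (2.5) and to the definition of $W$, yields

$$\Sigma\le C\int\phi(|\nabla q|),\qquad\int\phi(W)\le C\Sigma.$$

For $0<s\le1$, separating the cases $t\le sW$ and $t>sW$ gives

$$\phi(t)\le s\phi(W)+\frac{t^2}{s(1+W)}.$$

Hence $\Sigma\le Cs\Sigma+Cs^{-1}\int\psi_r$. A small fixed $s$ proves (3.2). ∎

**Proposition 3.1.** *For every $A\ge2$ there is a constant $K_0$ with the following property. Let $n,\lambda$ be positive integers such that*

$$nM\le N^2,\qquad K_0\,n\log N\le\lambda^2\le n^2.$$

*Suppose that each cell contains $2(n+\lambda)$ independent uniform points. Then, with probability at least $1-N^{-A}$, there is a set $P$ of exactly $2nM$ of these points, omitting at most $4\lambda$ from each cell, such that*

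$$\Big|\sum_{x\in P}\cos(2\pi\xi\cdot x+t)\Big|\le N^{-A},\qquad\xi\in\Xi,\ t\in\mathbb R.\tag{3.3}$$

*Proof.* Split the points of each cell into two halves, and consider one half first. Call $n$ of its points in $Q_i$ *base* points, denoted $Y_{i,1},\dots,Y_{i,n}$, and call the other $\lambda$ *spare*. For the analysis, extend both lists to infinite independent sequences.

*Step 1: the choices.* Put $t_0=\lfloor\lambda M/4\rfloor$. For $j\le t_0$, draw independent uniform nodes $I_j$ and independent uniform points $X_j^0,X_j^1\in Q_{I_j}^*$. We realize each of these points by drawing a cell of the block and taking its next unused spare point. Let $k_i=\#\{j:I_j=i\}$. For $z\in\{0,1\}^{t_0}$, put

$$r_z=\sum_i\sum_{k\le n}\delta_{Y_{i,k}}-\sum_i\sum_{k\le k_i}\delta_{Y_{i,k}}+\sum_j\delta_{X_j^{z_j}}.$$

The mean number of spare points drawn from a cell is at most $\lambda/2$. By Chernoff's inequality, except with probability $2Me^{-c\lambda}$, all these numbers and all $k_i$ are at most $\lambda$. In that case every $r_z$ is the counting measure of $nM$ of the given points, with at most $2\lambda$ omitted per cell.

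Let $Z=Tv$, where the entries of $v$ have density $e^{-2|t|}$ and are independent of each other and of everything else. If $x,y$ lie in one block, then $\delta_x-\delta_y$ is represented by a field of bounded $\ell^1$-norm. Hence, for every measurable $F\ge0$,

$$c\,\mathbb EF(Z)\le\mathbb EF(Z+\delta_x-\delta_y)\le C\,\mathbb EF(Z).\tag{3.4}$$

Define

$$D_j=\mathbb E\min\{\mathcal H(Z+r_z):z_{j+1}=\dots=z_{t_0}=0\}.$$

*Step 2: the initial value.* Let $Y^j$ be the first base point of $Q_{I_j}$ not taken at an earlier step. Then $r_0$ is represented by

$$v^0+\sum_j\big(w(I_j,X_j^0-I_j)-w(I_j,Y^j-I_j)\big).$$

The terms of the sum over $j$ are independent. By (2.6) and (2.7), their entries are bounded and centered, with variance at most $C/M$. Each entry $\zeta$ of that sum thus satisfies $\mathbb Ee^{\pm3\kappa\zeta}\le e^{C\kappa^2\lambda}$. Combining this with (2.8) and the law of $Z$ through Hölder's inequality, we obtain

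$$D_0\le CMe^{C\kappa^2n}.\tag{3.5}$$

*Step 3: contraction.* Condition on all base points and on all triples $(I_k,X_k^0,X_k^1)$ with $k\ne j$. Then

$$r_z=r_z'+\delta_{X_j^{z_j}}-\delta_{y_{I_j}},$$

where the points $y_i\in Q_i$ and the functionals $r_z'$ are fixed, and $r'_z$ does not depend on $z_j$. For $s\in\mathcal T^*$, let $g(s)$ be the minimum of $\mathcal H(s+r_z')$ over $z_1,\dots,z_{j-1}$, the later entries being zero. Let $r(s)=s+r_z'$ for the first minimizer, and put

$$G_i(x)=g(Z+\delta_x-\delta_{y_i}).$$

The conditional versions of $D_{j-1}$ and $D_{j-1}-D_j$ are

$$\mathbb EG_{I_j}(X_j^0)\qquad\text{and}\qquad\tfrac12\,\mathbb E|G_{I_j}(X_j^0)-G_{I_j}(X_j^1)|.$$

Inequality (3.1), applied at $r(Z+\delta_x-\delta_{y_i})$, shows that $G_i$ satisfies the hypothesis of Lemma 3.1. The second expectation is therefore at least

$$\frac{c\kappa}M\sum_i\int_{Q_i}\mathbb E\psi_{r(Z+\delta_x-\delta_{y_i})}(x)\,dx\ \ge\ \frac{c\kappa}M\,\mathbb E\int_{\mathbb T}\psi_{r(Z)}\ \ge\ \frac{c\kappa}M\,\mathbb Eg(Z)\ \ge\ \frac{c\kappa}M\,\mathbb EG_{I_j}(X_j^0).$$

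Here we used (3.4), then (3.2), and then (3.4) again. Thus $D_j\le(1-c\kappa/M)D_{j-1}$. Taking $\kappa$ to be a small constant multiple of $\lambda/n$, we conclude from (3.5) that

$$D_{t_0}\le CM\exp(C\kappa^2n-c\kappa\lambda)\le CMN^{-cK_0}.$$

*Step 4: removal of $Z$.* Apply this estimate to the first half with $Z$, and to the second half with $-Z$, which has the same law. If $K_0$ is large, Markov's inequality gives, with the required probability, counting measures $r^{(1)},r^{(2)}$ as in Step 1 such that

$$\mathcal H(Z+r^{(1)})\le N^{-2A-6},\qquad\mathcal H(-Z+r^{(2)})\le N^{-2A-6}.$$

Since $\cosh t-1\ge t^2/2$, the sum $r^{(1)}+r^{(2)}$ is represented by a field with entries $O(\kappa^{-1}N^{-A-3})$. As $M/\kappa\le CN^2$, this proves (3.3). ∎

We now return to $\Omega$. Fix finite unions $U,U'$ of open boxes such that $\overline V\subset U$, $\overline U\subset U'$, and $\overline{U'}\subset\Omega$.

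**Lemma 3.3.** *There is a deterministic $b\in[a,Ca]$ such that, with probability at least $1-CN^{-2}$, some $S$ with $|S|\ge N-m$ has the following properties.*

(a) *Each cube of side $b$ contains at most $C\theta Nb^d$ discarded sites.*

(b) *$|\chi_b*\nu_S|\le Cb^l$ on $U$.*

*Proof.* If $\theta=\theta_*$, keep all sites and take $b=a$. Then (b) follows from (2.3), because $\theta=a^l$.

Otherwise $\theta=m/N$. For a large constant $K_1$, set

$$J=\lceil a^{-d}/K_1\rceil,\qquad b=J^{-1/d},\qquad\bar n=N/J.$$

Then $\theta^2\bar n\ge\frac12K_1\log N$. In a grid of side $b$, call a cell *inner* if it meets $U'$. The inner cells lie in a fixed compact subset of $\Omega$, so the remainder $\Omega_0$ of $\Omega$ has measure at least a constant $c_1\in(0,1)$. By Chernoff's inequality, we may assume that the number of sites in each inner cell, and in $\Omega_0$, is within a factor $1\pm\theta/2$ of its mean. Put

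$$n=\lceil(1-\theta)\bar n/2\rceil,\qquad\lambda=\lfloor c_1\theta\bar n/8\rfloor.$$

Each inner cell then has at least $2(n+\lambda)$ sites.

Take a cube of bounded side, made of $L^d$ cells, that contains the unit neighborhood of $\Omega$. Rescale it by $1/b$ and identify it with $\mathbb T$. Supply each inner cell with its first $2(n+\lambda)$ sites, and each other cell with as many artificial uniform points. Conditionally on the cells in which the sites fall, Proposition 3.1 applies with $A=l+2$ if $K_1$ is large. Let $P$ be the resulting set.

Let $S$ consist of the genuine sites in $P$ and of enough sites from $\Omega_0$ to make $|S|=2nJ\ge N-m$. The number needed from $\Omega_0$ differs from $2nJ|\Omega_0|$ by at most $2\lambda J\le\theta N|\Omega_0|/4$. That many sites are available, and a fraction at most $2\theta$ of the sites in $\Omega_0$ must be discarded. List these sites cell by cell and discard at evenly spaced positions. Together with (2.2), this gives (a).

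For $x\in U$, we have

$$\chi_b*\mu_S(x)=\frac1{2n}\sum_{j\in S}\chi\big((x-X_j)/b\big).$$

Replace $S$ by the periodic extension of $P$. Only terms at distance at least $c$ from $x$ change, and they contribute $O(b^l)$. By Poisson summation and (3.3), the new sum is $1+O(N^{-A})=1+O(b^l)$. Since also $\chi_b*\mathbf 1_\Omega(x)=1+O(b^l)$, property (b) follows. ∎

**Theorem 3.1.** *Let $\Psi$ be of one of the three types in Definition 2.1, and let $0\le m\le N/2$. With probability at least $1-CN^{-2}$, the set $S$ of Lemma 3.3 satisfies*

$$\operatorname{err}(S,h)\le C\big(h^l+\theta\,\Delta(h/(2b))\big),\qquad 2b\le h\le1.\tag{3.6}$$

*In particular, $\mathcal E_m\le C\rho_\Psi$.*

*Proof.* We have

$$\nu_S=\frac N{|S|}\nu+\Big(\frac N{|S|}-1\Big)\mathbf 1_\Omega\,dx-\frac1{|S|}\sum_{j\notin S}\delta_{X_j}.$$

Thus (2.3) and Lemma 3.3(a) imply

$$\|\chi_{b_j}*\nu_S\|_\infty\le C\theta2^{jd},\qquad j\ge0.\tag{3.7}$$

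Let $\Gamma(x)=x^\alpha\Psi(x)$ with $|\alpha|<l$. The transforms of $\chi_{2b_j}$ and $\chi_{b_{j+1}}-\chi_{b_j}$ have product zero, and $\Gamma_h*\chi_{b_j}\to\Gamma_h$ uniformly. Therefore

$$\Gamma_h*\nu_S=\Gamma_h*(\chi_b*\nu_S)+\sum_{j\ge0}(\Gamma_h-\Gamma_h*\chi_{2b_j})*(\chi_{b_{j+1}}-\chi_{b_j})*\nu_S.$$

On $V$, the first term is $O(h^l)$ by Lemma 3.3(b), (3.7), and the decay of $\Gamma$. The series is at most $C\theta\Delta(h/(2b))$ by (3.7) and Lemma 2.1(a). The moment condition gives $\Gamma_h*\mathbf 1_\Omega=\delta_{\alpha,0}+O(h^l)$ on $V$. Hence

$$|\Gamma_h*\mu_S-\delta_{\alpha,0}|\le C\big(h^l+\theta\Delta(h/(2b))\big)\quad\text{on }V.$$

Now expand $f$ about $x\in V$ in (1.1). The Taylor term of index $\alpha$ contributes $(-h)^{|\alpha|}D^\alpha f(x)\,(\Gamma_h*\mu_S)(x)/\alpha!$. The remainder contributes $O(h^l)$, by (2.4) with $G(y)=|y|^l\Psi(y)$. This proves (3.6).

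Finally, take $h=2bu$, where $u$ is a large constant, $C(1+\log R)^{1/2}$, or $R^{1/(l+\tau)}$, according to the type. Since $\theta=a^lR$, the right-hand side of (3.6) is then at most $C\rho_\Psi$. ∎

*Remark 3.1.* The set $S$ does not depend on $f$, $\Psi$, or $h$. It is selected once, and the discarded sites need not be evaluated.

We turn to the lower bound. Fix a closed ball $V_0\subset V$ and a Schwartz function $F\ge0$ with $\int F=1$ and $\operatorname{supp}\hat F\subset[-1,1]^d$.

**Lemma 3.4.** *There is a constant $c_0\in(0,1)$ such that the following holds for $H=c_0a$. With probability at least $1-N^{-2}$, there is an $x_0\in V_0$ such that*

$$F_H*\mu_S(x_0)\le1-\theta/2\quad\text{for all }S\text{ with }|S|\ge N-m.$$

*Proof.* Extend the sample to an infinite sequence, and stop it at an independent Poisson time of mean $(1+\theta/10)N$. The resulting Poisson process $\Pi$ contains the sample except with probability $e^{-cN\theta^2}$.

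Since $H\le\theta_*^{1/l}$, we can choose at least $N^\gamma$ points $x_k\in V_0$ such that the balls $B(x_k,\sqrt H)\subset V$ are disjoint. Here $\gamma>0$ depends only on $d$ and $l$. The variables

$$T_k=\frac1N\sum_{y\in\Pi\cap B(x_k,\sqrt H)}F_H(x_k-y)$$

are independent.

Fix $t$ such that $\int_{B(0,t)}F\ge0.95$. Let $\mathbb P'$ be the law obtained by multiplying the intensity on $B(x_k,tH)$ by $1-2\theta$. Under $\mathbb P'$, the mean of $T_k$ is at most $1-1.8\theta$, and its variance is at most $C/(NH^d)=o(\theta^2)$. Thus $\mathbb P'\{T_k\le1-1.7\theta\}\ge1/2$. The likelihood ratio of the two Poisson laws satisfies

$$\mathbb E(d\mathbb P'/d\mathbb P)^2\le\exp(CN\theta^2H^d)=N^{Cc_0^d}.$$

If $c_0$ is small, the Cauchy–Schwarz inequality gives $\mathbb P\{T_k\le1-1.7\theta\}\ge\frac14N^{-\gamma/2}$. Hence this event occurs for some $k$, except with probability $\exp(-N^{\gamma/2}/4)$. Call the corresponding center $x_0$.

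For $|y|\ge\sqrt H$, we have $F_H(y)\le CH^{l+1}=o(\theta)$. Consequently $F_H*\mu(x_0)\le1-1.5\theta$. The lemma follows because $F\ge0$ and $\mu_S\le\mu/(1-\theta)$. ∎

**Theorem 3.2.** *Let $\Psi$ be a fixed bounded continuous kernel satisfying the moment condition of order $l$, and let $0\le m\le N/2$. With probability at least $1-CN^{-2}$, we have $\mathcal E_m\ge ca^l$. If $\Psi$ is of one of the three types, then $\mathcal E_m\ge c\rho_\Psi$ with the same probability.*

*Proof.* Work on the events of (2.2) and Lemma 3.4. Fix $S$ with $|S|\ge N-m$ and $h>0$, and write $E=\operatorname{err}(S,h)$.

Let $s$ be a small constant multiple of $\min\{h,1\}$. The set $V$ contains $cs^{-d}$ disjoint balls of radius $s$, and one of them has $\mu_S$-measure at most $Cs^d$. Take a bump $f$ of norm at most one, supported in that ball, whose value at the center $x$ is $\|f\|_\infty=cs^l$. Then

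$$|Q_{S,h}f(x)|\le C(s/h)^df(x)\le f(x)/2,$$

so that

$$E\ge c\min\{h,1\}^l.\tag{3.8}$$

We may therefore assume that $h\le1$.

Put $G=F_H*(\Psi_h*\mu_S-1)$. By (2.4), $|G|\le C$ everywhere. Testing with $f=1$ gives $|\Psi_h*\mu_S-1|\le E$ on $V$. By the decay of $F$, it follows that $|G|\le E+CH^{l+1}$ on a fixed neighborhood of $V_0$.

If $\hat B\hat\Psi=1$ on $[-h/H,h/H]^d$, then $F_H*\mu_S-1=B_h*G$. Moreover, $\int_{|y|\ge c}|B_h|\le Ch^l\|B\|_*$. Evaluating at $x_0$ and using (3.8), we obtain

$$\theta\le C\beta(h/H)\,(E+H^{l+1}).\tag{3.9}$$

If $h\le u_0H$, then (3.9) and Lemma 2.1(b) give $E\ge c\theta\ge ca^l$. If $h>u_0H$, then (3.8) gives $E\ge ca^l$. This proves the first assertion and settles the band-limited type.

We may now absorb $H^{l+1}$ into $E$ in (3.9). With $u=h/a$, we get

$$E\ge ca^l\max\{(1+u)^l,\ R/\beta(u/c_0)\}.$$

For the Matérn type, Lemma 2.1(b) shows that the maximum is at least $cR^{l/(l+\tau)}$. For the Gaussian type, its second entry is at least $cRe^{-Cu^2}$. Either this is at least $c\sqrt R$, or $u^2\ge c\log R$. In both cases the maximum is at least $c(1+\log R)^{l/2}$. ∎

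We close the section with noisy data. Let $Q^*_{S,h}f$ be (1.1) with $f(X_j)+\varepsilon_j$ in place of $f(X_j)$. The $\varepsilon_j$ are independent centered Gaussian variables of variance $\sigma^2\le1$, independent of the sites and of $S$.

**Corollary 3.1.** *Let $\Psi$ be of band-limited type, and let $\|f\|_{W^l_\infty(\mathbb R^d)}\le1$. On the event of Theorem 3.1, the choice $h=\max\{Cb,(\sigma^2\log N/N)^{1/(2l+d)}\}$ gives*

$$\mathbb E_\varepsilon\|Q^*_{S,h}f-f\|_{L^\infty(V)}\le C\Big(a^l+\Big(\frac{\sigma^2\log N}N\Big)^{\frac l{2l+d}}\Big).$$

*Proof.* By (3.6), the noiseless error is $O(h^l)$. By (2.4), the noise term is a Gaussian field with variance at most $C\sigma^2/(Nh^d)$. Its Lipschitz constant has mean $O(\sigma N^2)$. The Gaussian maximal inequality on an $N^{-3}$-net bounds its expected supremum by $C\sigma(\log N/(Nh^d))^{1/2}$, which is $O(h^l)$. ∎

*Remark 3.2.* When $m$ is a fixed fraction of $N$, one subset thus gives both the optimal rate for exact data and Stone's optimal uniform rate for a fixed noise level [14]. Only the scale parameter changes.

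## 4. Numerical construction of the subset.

The proof of Proposition 3.1 minimizes over exponentially many choices. We now replace it by a fast procedure when $m\le N^{1-\varepsilon}$. We count real arithmetic operations, comparisons, integer parts, uniform random draws, and evaluations of one fixed Schwartz function at unit cost.

**Lemma 4.1.** *Fix positive integers $r,A'$, and let $\Phi(y)=(y^\alpha)_{1\le|\alpha|\le r}\in\mathbb R^D$. Suppose that $p$ independent uniform points in $[-\frac12,\frac12]^d$ are given, with $p$ large. With probability at least $1-e^{-c\sqrt p}$, one can select in $O(p)$ operations a subset $P'$ with the following property. For any $z\in\mathbb R^D$ with $|z|\le p^{1/3}$, a further $O(p)$ operations produce a subset $P''$ such that $|P''|=|P'|$ and*

$$\Big|\sum_{y\in P''}\Phi(y)-\sum_{y\in P'}\Phi(y)-z\Big|\le p^{-A'}.$$

*Proof.* The partial derivatives of $\Phi$ at interior points span $\mathbb R^D$, since a polynomial with zero gradient is constant. Choose $D$ of them that form a basis, taken at points $y_1^0,\dots,y_D^0$. Consider the map sending $(y_1,\dots,y_D)$ to $\sum_s\Phi(y_s)$ together with the $(d-1)D$ coordinates not used in these derivatives. It is a diffeomorphism from a neighborhood of $(y_s^0)$ onto the product of a cube in $\mathbb R^D$, of side $t$ say, and a box.

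Group the given points into $D$-tuples. Accept a tuple in this neighborhood with probability proportional to the absolute Jacobian determinant, and reject all others. The acceptance probability is a positive constant, and the accepted sums are independent and uniform on the cube.

We use the following differencing step. Given independent uniform vectors in a cube, divide the cube into subcubes of side $s$ and pair the vectors within each subcube. Conditionally on the subcube labels, the differences are independent with density $\prod_is^{-1}(1-|x_i|/s)_+$. Accept a difference $x\in[-s/2,s/2]^D$ with probability $\prod_i(2-2|x_i|/s)^{-1}$, and reject all others. Each pair survives with probability $2^{-D}$, and the survivors are independent and uniform on $[-s/2,s/2]^D$.

Call an ordered pair of disjoint point sets of equal size a *switch*. Its value is the sum of $\Phi$ over the first set minus the sum over the second. The difference of the values of two disjoint switches is again the value of a switch.

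One differencing step without subdivision turns the accepted tuples into switches of level $0$. Put $k=\lfloor p^{1/(2D)}\rfloor$. At each level, store half of the switches, and apply the step with $k^D$ subcubes to the other half. The values at level $j$ are uniform on the centered cube $\mathcal C_j$ of side $tk^{-j}$. Stop at a fixed level $j_0$. At most $k^D\le\sqrt p$ vectors remain unpaired in each step. By Chernoff's inequality, with the stated probability each level has at least $cp$ switches, and each of the $(2k)^D$ congruent subcubes of $\mathcal C_j$ contains at least $c\sqrt p$ stored values.

Let $P'$ be the union of the second sets of all stored switches. Split $z$ into $O(p^{1/3})$ equal pieces lying in $\mathcal C_0$. If the remainder of a piece lies in $\mathcal C_j$, take an unused switch of level $j$ whose value is in the same subcube, and replace its second set by its first. The new remainder lies in $\mathcal C_{j+1}$. The supply suffices, and the total error is $O(p^{1/3}k^{-j_0})$. This is at most $p^{-A'}$ for a large fixed $j_0$. ∎

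**Theorem 4.1.** *Fix $\varepsilon,\eta>0$, let $m\le N^{1-\varepsilon}$, and let $\Psi$ be of one of the three types. A randomized algorithm using only the sites finds, in $O(N^{1+\eta})$ operations and with probability at least $1-CN^{-2}$, a set $S$ with $|S|\ge N-m$ that satisfies (3.6). With the scale parameter chosen as in Theorem 3.1, its error is at most $C\rho_\Psi$.*

*Proof.* If $\theta=\theta_*$, we keep all sites. Otherwise, the parameters in Lemma 3.3 satisfy $nM\le CN$ and $\lambda\ge c\log N/\theta\ge N^\varepsilon$. Every step of that lemma costs $O(N)$ operations, except for finding the set $P$ of Proposition 3.1. We construct $P$ by exchanges within cells, starting from the first $2n$ points of each cell. Divide the other points of each cell into two reserves of size $\lambda$.

*Preparation.* Put $s=\lambda^{-1/(8d)}$ and $p=\lfloor\sqrt\lambda\rfloor$. Except with probability smaller than every power of $1/N$, the cube of side $s$ about each node contains at least $p$ points of the first reserve. Rescale $p$ of them and apply Lemma 4.1. Insert the resulting set $P'$ in exchange for as many initial points of the same cell.

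We maintain a field $v$ representing the current counting measure, starting from $v^0$ and adding $w(y,u)$ for each exchange. By (2.6) and (2.8), with probability at least $1-N^{-A}$ we have at this stage

$$\|v\|_\infty\le C\sqrt{n\log N}+Cp\le C\lambda/\sqrt{K_0},$$

where the norm is the largest absolute entry.

*Coarse correction.* Fix a small constant $\delta>0$. For a node $i$ and a signed coordinate vector $\mathbf e$, an elementary exchange removes an initial point within distance $\delta^2$ of $i$. It inserts a point of the second reserve within distance $\delta^2$ of $i+\delta\mathbf e$. Since $K(i-k)=\delta_{i,k}$, this exchange adds

$$\delta\,\mathbf e\,\mathbf 1_{\{k=i\}}+O\big(\delta^2\omega(i-k)\big)$$

to $v_k$.

In one round, perform for each entry $\zeta$ of $v$ exactly $\lfloor|\zeta|/\delta\rfloor$ elementary exchanges of the opposite sign. The new field has norm at most $\delta+C\delta\|v\|_\infty$. For small $\delta$, this is at most $\|v\|_\infty/4$ as long as $\|v\|_\infty>1$. After $O(\log N)$ rounds we reach $\|v\|_\infty\le1$, having made at most $C\lambda/(\delta\sqrt{K_0})$ exchanges per cell. By Chernoff's inequality, each ball involved offers at least $c\delta^{2d}\lambda$ points, except with probability $CMe^{-c\lambda}$. The supply therefore suffices if $K_0$ is large, which we arrange by increasing $K_1$.

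*Fine correction.* At the node $i$, use Lemma 4.1 with the vector $z$ whose first order part is $-v_i/s$ and whose other entries vanish. This is allowed because $|z|\le\sqrt d\,\lambda^{1/8}\le p^{1/3}$. Replace $P'$ by $P''$. For each function $q(x)=\cos(2\pi\xi\cdot x+t)$ in (3.3), Taylor's formula shows that the sum of $q$ over the current set changes by

$$-v_i\cdot\nabla q(i)+O(p^{-A'}+ps^{r+1}).$$

Summing over the nodes cancels $Tv(q)$. Since $\lambda\ge N^\varepsilon$, large fixed values of $r$ and $A'$ give (3.3). Every cell retains exactly $2n$ points.

*Cost.* We form $O(N)$ fields $w(y,u)$. Each can be computed with an $\ell^1$-error below any fixed power of $1/N$ in $O(N^\eta)$ operations. Indeed, truncate the Schwartz function defining $K$ at a radius that is a small power of $N$, and use a composite quadrature rule of high fixed order for the integral defining $w$. Errors of this size affect none of the estimates above. All other steps cost $O(N\log N)$ operations. ∎

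## 5. Conclusions and discussion.

Equal weights do not confine Monte Carlo quasi-interpolation to the regression rate. With a band-limited kernel, discarding a small fixed fraction of a uniform sample makes the scheme optimal in order on interior subdomains. Formula (1.3) gives the exact price of a smaller budget, and of using the Gaussian or Matérn kernels instead.

Some questions remain. For budgets proportional to $N$, our proof of the sharp rate is an existence proof, and the fast algorithm comes only within an arbitrarily small power of $N$ of that rate. For other kernels, including compactly supported ones, we have proved only the general lower bound. Finally, the constants deteriorate with $d$, $l$, and $1/\varepsilon$, and we have not tested the algorithm numerically.
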